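\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem*{namedinner}{\namedtext}
\newenvironment{named}[1]{\def\namedtext{#1}\namedinner}{\endnamedinner}

\newcommand{\Ot}{\tilde O}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exact}{\textsc{ProductSSSP}}
\newcommand{\MinCut}{\textsc{StaircaseCut}}

\title{Short Proofs for Exact Shortest Paths and Undirected Minimum Cuts\\
in Planar CONGEST Networks, Given Distance Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It was shown in~\cite{S26} that exact single-source shortest paths (SSSP) in a directed planar
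network of hop diameter $D$, with nonnegative integer weights of polynomial size, take $\Ot(D)$
CONGEST rounds. The theorem assumes the Label Hypothesis, a statement about approximate distance
labels modelled on~\cite{LTY26}. Its proof invokes the reduction of~\cite{RHMGZ23} and repairs the
discretization of that reduction. We prove the same theorem from the same hypothesis directly, in
integer arithmetic. The labels evaluate min-plus products with a matrix of approximate distances,
and $O(\log n)$ such products, with slowly growing multipliers, give a feasible potential that halves
all remaining distances. Under the same hypothesis we also reprove the theorem of~\cite{S26} that a
minimum $st$-cut of an undirected planar network with integer capacities of polynomial size takes
$\Ot(D)$ rounds. Our proof cuts the dual open only once. In place of the recursive incisions and
their repairs, it uses the Monge inequality to choose offsets for $O(\log n)$ shortest-path
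computations in one fixed graph. It also yields a maximum flow on every edge.
\end{abstract}

\section{Introduction}

\subsection{Shortest paths and cuts in planar networks}

An algorithm in the CONGEST model is run by the $n$ vertices of its input graph. They communicate in
synchronous rounds, an edge carries $O(\log n)$ bits per round in each direction, and only the rounds
are counted. At the start a vertex sees just its own edges. The hop diameter $D$ is the diameter of
the graph when weights and directions are ignored.

We consider two problems, both with nonnegative integer data of polynomial size. In
\emph{single-source shortest paths} (SSSP), each vertex of a directed network must find its distance
from a source $s$ and its parent in a shortest-path tree. In \emph{minimum $st$-cut}, each vertex of
an undirected network must find the least capacity of a cut between $s$ and $t$, and its own side of
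one such cut. Both problems need $\Omega(D)$ rounds.

\subsection{Previous work on planar networks}

Exact SSSP in planar networks was solved in $\Ot(D^2)$ rounds in~\cite{LP19,P20}, and exact maximum
flow within the same bound in~\cite{ADPW25}, all with high probability. In the
preprint~\cite{LTY26}, distance labels give $(1+\eps)$-approximate directed SSSP in $\Ot(D/\eps)$
rounds.

The closest work is~\cite{S26}. There, properties of such labels are collected in a \emph{Label
Hypothesis}, and the main theorem derives exact directed SSSP in $\Ot(D)$ rounds from it. The proof
takes the smoothing algorithm of~\cite[Thm.~1.7]{RHMGZ23} as given, implements its oracle calls on
level graphs with the labels, and bounds the errors that a perturbation of the lengths accumulates.

The technical core of~\cite{S26} is a second theorem, which gives an undirected minimum $st$-cut in
$\Ot(D)$ rounds under the same hypothesis. It builds on the approximation algorithm
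of~\cite{ADW26b}, a distributed form of the recursion of~\cite{R83}, and three appendices repair the
auxiliary graphs and the recursion of that algorithm. Computing the flow on every edge in $\Ot(D)$
rounds is left open in~\cite{S26}. An $\Ot(D)$-round algorithm for maximum flow, even in directed
planar networks, is announced in~\cite[Sec.~11.1.2]{S26b}; it scales capacities over the faces next
to a breadth-first path. We have not seen its proof, and we claim no priority for the bound on flows.

\subsection{Results}

We give new proofs of the two theorems, with the hypothesis, the bounds and the determinism that they
have in~\cite{S26}. Table~\ref{tab:results} compares the ingredients.

\begin{table}[ht]\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\textwidth}l
>{\raggedright\arraybackslash}p{0.30\textwidth}>{\raggedright\arraybackslash}p{0.24\textwidth}}
\toprule
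Problem & Algorithm & Proof in~\cite{S26} & Proof here\\
\midrule
Exact SSSP, directed & \Exact{} & smoothing theorem of~\cite{RHMGZ23}, discretized boosting;
labels built $O(\log^2n)$ times & one inequality for min-plus products; labels built $O(\log n)$
times\\
Minimum $st$-cut, undirected & \MinCut{} & algorithm of~\cite{ADW26b} with five lemmas for its
repair; $O(\log n)$ levels of incisions & one incision and the Monge inequality\\
\bottomrule
\end{tabular}
\caption{The two theorems. Both give $\Ot(D)$ rounds on planar networks with nonnegative integer data
of polynomial size, and both assume the Label Hypothesis.}
\label{tab:results}
\end{table}

The other results of~\cite{S26}, on negative weights, dual distances and directed flows, are
reductions to exact SSSP from a virtual source. \Exact{} can serve as their subroutine. We do not
reprove these reductions.

\subsection{How the algorithms fit together}

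\paragraph{\Exact{}.} The outer loop is the classical one of~\cite{G85,KS97}: find a feasible
potential that accounts for half of every distance, pass to reduced lengths, and repeat. The
difficulty is that approximate distances need not be close to feasible. From~\cite{RHMGZ23} we take
the idea of slowing the graph down a little in each step, so that an additive violation of the
triangle inequality shrinks. The oracle there has an error proportional to the offset of a source
plus the length of the path, and level graphs are used to control it. Our observation is that labels
make no error on the offsets. For such an oracle the smoothing step is a single min-plus product,
and its analysis is two chains of inequalities. All numbers are integers, so a violation below $1$
is no violation, and no error is carried from one phase to the next. The hub argument and the
convergecast that evaluate a product are those of~\cite[Sec.~3.2]{S26}; we prove them again in the
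sharper form that we need.

\paragraph{\MinCut{}.} This algorithm uses \Exact{} as a black box. As in~\cite{IS79,R83}, we cut the
dual open along a shortest path and seek the distance between the two copies of each node of the
path. These distances are the diagonal of a Monge matrix, a property of planar distances familiar
from~\cite{FR06}. The recursion of~\cite{R83} keeps its subproblems apart by cutting the graph
further. We keep them apart by offsets, chosen so that each source is the nearest one on its own
interval of targets. Such offsets are the dual variables along a staircase, as in the north-west
corner rule for Monge transportation problems~\cite{Ho63}. The point is that each level of a
bisection supplies exactly the entries that determine the offsets of the next. The last offsets
extend to a potential, which defines a flow in the manner of~\cite{H81,HJ85}, and this flow proves
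optimality.

\subsection{Verification and status}

The Label Hypothesis is an assumption of both theorems, here as in~\cite{S26}, and we do not prove
it; see~\cite[Remark~3.1]{S26} for its relation to~\cite{LTY26}. No lemma
of~\cite{S26,RHMGZ23,ADW26b} is used. We take for granted broadcast and pipelined convergecast on
trees, two elementary facts on plane graphs stated below, and the max-flow min-cut theorem. The proofs
have not been machine-checked or tested numerically.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:sssp} treats shortest paths,
Section~\ref{sec:cut} treats minimum cuts, and Section~\ref{sec:open} has two open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model, lengths and offsets}

The network $G=(V,E)$ is connected and planar, with $n\ge2$ vertices and identifiers of $O(\log n)$
bits. As in~\cite{S26}, each vertex knows the cyclic order of its edges in a planar embedding; an
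embedding can be found in $\Ot(D)$ rounds~\cite{GH16}. A polynomial bound on all finite input numbers
is common knowledge. A breadth-first tree lets the vertices count $n$, take a global minimum, or
detect the end of a step in $O(D)$ rounds. The notation $\Ot$ suppresses powers of $\log n$.

Every edge $uv$ has two arcs, $(u,v)$ and $(v,u)$, with lengths $w$ in
$\{0,\dots,n^{O(1)}\}\cup\{\infty\}$. A missing direction has length $\infty$, and an edge carries
messages whatever its lengths are. We assume that $G$ is simple. Otherwise the ends delete loops and
merge parallel edges, taking the least length in each direction, or the sum of the capacities. For
\emph{offsets} $x:V\to\mathbb Z\cup\{\infty\}$, where $v$ knows $x(v)$, put
\[
  d_x(v):=\min_{u\in V}\bigl(x(u)+\dist_w(u,v)\bigr).
\]
A single source $s$ corresponds to $x(s)=0$ and $x=\infty$ elsewhere.

\paragraph{Determinism.} Following~\cite{S26}, an algorithm is \emph{deterministic relative to the
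labels} if it uses no random bits outside the computation of the embedding and of the labels.

\subsection{Two facts on plane graphs}

Both facts follow from the Jordan curve theorem and hold in every connected plane multigraph. A
function on arcs is \emph{antisymmetric} if reversing an arc changes its sign.
\begin{enumerate}[(P1)]
\item If an antisymmetric function $\omega$ sums to zero along the boundary walks of all faces but
  one, then there is a function $\psi$ on the nodes with $\omega(y,z)=\psi(z)-\psi(y)$ on every arc.
  (The sum along a simple cycle is, up to sign, the sum over the faces on the side that avoids the
  exceptional face.)
\item If four distinct nodes occur in the order $y_1,y_2,y_3,y_4$ on the boundary walk of a face, then
  every $y_1y_3$-path shares a node with every $y_2y_4$-path.
\end{enumerate}

\section{Exact SSSP with nonnegative weights}\label{sec:sssp}

\begin{named}{Exact SSSP Theorem}
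Assume the Label Hypothesis. In a directed planar network of hop diameter $D$ with integer weights in
$\{0,\dots,n^{O(1)}\}$ and a source $s$, the algorithm \Exact{} takes $\Ot(D)$ rounds and gives each
vertex $v$ the value $\dist(s,v)$ and its parent in a shortest-path tree. More generally, it computes
$d_x$ for all offsets $x$ whose finite values have polynomial size. It is deterministic relative to
the labels, and all local computation outside the construction of the labels takes polynomial time.
\end{named}

After stating the hypothesis, we show in the Product Lemma that the labels evaluate min-plus products,
and in the Smoothing Lemma that one product halves a violation of the triangle inequality.

\subsection{Bag hierarchies and the labels}

The definitions and the hypothesis in this subsection are those of~\cite[Sec.~3.1]{S26}. A \emph{bag}
consists of a vertex set $X$, a set $A_X$ of arcs between vertices of $X$, and a set $H_X\subseteq X$
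of \emph{hubs}. Distances in $(X,A_X)$ are written $\dist_X$. A \emph{bag hierarchy} is a finite rooted
tree of bags with three properties.
\begin{enumerate}[(V1)]
\item All vertices and arcs of $G$ belong to the root.
\item A vertex of $X$ that is not a hub of $X$ belongs to exactly one child of $X$.
\item An arc of $A_X$ with no end in $H_X$ belongs to $A_Y$ for some child $Y$ of $X$.
\end{enumerate}
In particular a leaf consists of hubs. The \emph{chain} of a vertex $v$ is the path of bags that
descends from the root, always to the child that contains $v$, and stops as soon as $v$ is a hub.

\begin{named}{Label Hypothesis}
There is a CONGEST algorithm with the following guarantee. Its input is an embedded planar network in
which both arcs of each edge have lengths in $\{1,\dots,n^{O(1)}\}$, and an accuracy $\eps$ with
$n^{-O(1)}\le\eps\le1$. Within $\Ot(D/\eps)$ rounds it builds a bag hierarchy of height $O(\log n)$
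with these properties.
\begin{enumerate}[(L1)]
\item Each bag $X$ has $\Ot(D)$ hubs and is spanned by a tree $T_X\subseteq G$ of diameter $\Ot(D)$.
  No edge is in more than two trees of the same depth. A vertex knows its chain, and it knows which
  trees and arc sets contain each of its edges.
\item If a bag $X$ on the chain of $v$ is not a leaf, then for each $h\in H_X$ the vertex $v$ knows
  two numbers $\tilde d_X(v,h)$ and $\tilde d_X(h,v)$ of $\Ot(1)$ bits. On both pairs,
  $\dist_G\le\tilde d_X\le(1+\eps)\dist_X$.
\end{enumerate}
\end{named}

\subsection{Min-plus products from the labels}

In this subsection and the next, all arcs have finite lengths $\ell$ in $\{0,\dots,n^{O(1)}\}$, and
$\dist$ is the distance in $G$ for $\ell$. It is finite, as $G$ is connected.

\begin{named}{Product Lemma}
Assume the Label Hypothesis, and let $n^{-O(1)}\le\eps\le1$. A preprocessing of $\Ot(D/\eps)$ rounds
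determines an integer matrix $\rho$ on $V\times V$ with
\begin{equation}\label{eq:rho}
  \dist(u,v)\le\rho(u,v)\le(1+\eps)\dist(u,v)\qquad\text{for all }u,v,
\end{equation}
such that the following takes $\Ot(D)$ deterministic rounds. Given a common integer $\mu\ge1$ and an
integer $\varphi(u)$ at each vertex $u$, all of polynomial size, each vertex $v$ learns
$\min_u\bigl(\varphi(u)+\mu\,\rho(u,v)\bigr)$.
\end{named}

\begin{proof}
\emph{Integer labels.} Let $K=\lceil3n/\eps\rceil$. Build the labels for the positive lengths
$K\ell+1$ with accuracy $\eps/3$, and put $\delta_X:=\lfloor\tilde d_X/K\rfloor$. The change of
lengths turns a finite distance $r$, in $G$ or in a bag, into a number in $[Kr,Kr+n]$. As distances
are integers, $\delta_X\ge\dist$. On a pair with $\dist_X=r$ for $\ell$, we have
$\delta_X\le(1+\eps/3)(r+\eps/3)$. This bound is below $1$ if $r=0$, and at most $(1+\eps)r$ if
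$r\ge1$. Hence, for the lengths $\ell$,
\[
  \dist\le\delta_X\le(1+\eps)\dist_X .
\]
A leaf $X$ has $\Ot(D)$ vertices, so by planarity it has $\Ot(D)$ arcs. It broadcasts them on $T_X$
and uses $\delta_X:=\dist_X$, which obeys the same bounds.

\emph{The matrix.} Let $\rho(u,v)$ be the minimum of $\delta_X(u,h)+\delta_X(h,v)$ over the bags $X$
on the chains of both $u$ and $v$ and over $h\in H_X$. The triangle inequality gives
$\rho\ge\dist$. For the upper bound, take a shortest $uv$-path $Q$. Let $X$ be a deepest bag that is
on the chain of every vertex of $Q$ and has all arcs of $Q$ in $A_X$; the root qualifies by (V1).
Suppose that $Q$ avoids $H_X$. Then each vertex of $Q$ is in a unique child by (V2). By (V3) each arc
of $Q$ is in some child, which must be the child of both its ends. So one child contains all of $Q$
and continues all these chains, contrary to the choice of $X$. Thus $Q$ contains a hub $h$ of $X$, and
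$\rho(u,v)\le(1+\eps)(\dist_X(u,h)+\dist_X(h,v))=(1+\eps)\dist(u,v)$.

\emph{The product.} For $h\in H_X$, let $m_X(h)$ be the minimum of $\varphi(u)+\mu\,\delta_X(u,h)$
over the vertices $u$ whose chain contains $X$. Exchanging the order of the minima gives
\[
  \min_u\bigl(\varphi(u)+\mu\,\rho(u,v)\bigr)
  =\min_{X\text{ on the chain of }v}\ \min_{h\in H_X}\bigl(m_X(h)+\mu\,\delta_X(h,v)\bigr).
\]
A pipelined convergecast and broadcast on $T_X$ make all $m_X(h)$ known in $X$ within
$\Ot(\mathrm{diam}(T_X)+|H_X|)=\Ot(D)$ rounds. An edge is in $O(\log n)$ trees, so all bags work at
once with a slowdown of $O(\log n)$; the same holds for the broadcasts in the leaves. Each $v$ then
evaluates the right side locally.
\end{proof}

\subsection{Smoothing by one product}

Call $\varphi:V\to\mathbb R$ \emph{$(\alpha,\gamma)$-smooth} if
$\varphi(v)\le\varphi(u)+\alpha\,\dist(u,v)+\gamma$ for all $u$ and $v$.

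\begin{named}{Smoothing Lemma}
Let $\rho$ satisfy~\eqref{eq:rho}, and let $\alpha\ge0$ with $\eps(\alpha+2)\le1$. If $\varphi$ is
$(\alpha,\gamma)$-smooth, then
\[
  \varphi'(v):=\min_{a\in V}\bigl(\varphi(a)+(\alpha+2)\,\rho(a,v)\bigr)
\]
is $(\alpha+3,\gamma/2)$-smooth.
\end{named}

\begin{proof}
Fix $u$, and let $a$ attain the minimum in $\varphi'(u)$. Since $\rho\ge\dist$ and $\rho(u,u)=0$,
\[
  \varphi(a)+(\alpha+2)\dist(a,u)\ \le\ \varphi'(u)\ \le\ \varphi(u)\ \le\
  \varphi(a)+\alpha\,\dist(a,u)+\gamma .
\]
So $\dist(a,u)\le\gamma/2$. By~\eqref{eq:rho} we have $(\alpha+2)\rho\le(\alpha+3)\dist$. With the
first inequality above, this gives for every $v$
\[
  \varphi'(v)\ \le\ \varphi(a)+(\alpha+3)\bigl(\dist(a,u)+\dist(u,v)\bigr)
  \ \le\ \varphi'(u)+\dist(a,u)+(\alpha+3)\dist(u,v).\qedhere
\]
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{\Exact{}: the main loop}\label{alg:sssp}
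\begin{algorithmic}[1]
\Require lengths $w$ on all arcs and offsets $x$ at all vertices, in $\{0,\dots,\Delta\}$
\Ensure $\pi=d_x$
\State Let $k$ be the least positive integer with $2^k>3k\Delta$, and set $\pi\gets0$
\For{$k$ phases}
  \State $\ell(u,v)\gets w(u,v)+\pi(u)-\pi(v)$ on every arc
  \State Prepare the matrix $\rho$ of the Product Lemma for $\ell$ and $\eps=1/(6k)$
  \State $\varphi\gets3k\,(x-\pi)$
  \For{$\alpha=3k,\,3k+3,\,\dots,\,6k-3$}
    \State $\varphi(v)\gets\min_u\bigl(\varphi(u)+(\alpha+2)\rho(u,v)\bigr)$ for all $v$ at once
  \EndFor
  \State $\pi\gets\pi+\lceil\varphi/(6k)\rceil$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the Exact SSSP Theorem]
\emph{Finite data.} Adding a constant to all offsets adds it to $d_x$. So we may assume that all
finite lengths and offsets lie in $[0,W]$ for a known integer $W=n^{O(1)}$. Replace each infinite
length and offset by $\Delta:=nW+1$. This turns $d_x$ into $\min\{d_x,\Delta\}$. Finite values of
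$d_x$ are at most $nW$, so nothing is lost. Now run Algorithm~\ref{alg:sssp}.

\emph{The invariant.} We claim that $\pi$ stays integral with $0\le\pi\le x$, that $\ell\ge0$ in
every phase, and that each phase at least halves $r:=d_x-\pi$ at every vertex. The first two
statements hold at the start. Consider a phase at whose start they hold. From
$\dist_\ell(u,v)=\dist_w(u,v)+\pi(u)-\pi(v)$ we get
\[
  r(v)=\min_u\bigl(x(u)-\pi(u)+\dist_\ell(u,v)\bigr).
\]
Therefore $0\le r\le x-\pi$, and $r(v)\le r(u)+\dist_\ell(u,v)$ for all $u,v$.

\emph{Size of $\varphi$.} Throughout the phase,
\begin{equation}\label{eq:size}
  3k\,r\le\varphi\le3k\,(x-\pi).
\end{equation}
This is true for the initial $\varphi$. A product does not increase $\varphi$, as $\rho(v,v)=0$. It
preserves the lower bound, since
$\varphi(u)+(\alpha+2)\rho(u,v)\ge3k\bigl(r(u)+\dist_\ell(u,v)\bigr)\ge3k\,r(v)$.

\emph{Smoothness of $\varphi$.} The initial $\varphi$ has values in $[0,3k\Delta]$, so it is
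$(3k,3k\Delta)$-smooth for $\ell$. The Smoothing Lemma applies to each of the $k$ products, because
$\alpha+2<6k$. So the final $\varphi$ is $(6k,\gamma)$-smooth with $\gamma=3k\Delta/2^k<1$. As
$\varphi$ and $\ell$ are integral, $\varphi(v)\le\varphi(u)+6k\,\ell(u,v)$ on every arc.

\emph{The update.} Let $p=\lceil\varphi/(6k)\rceil$. Dividing the last inequality by $6k$ and rounding
up gives $p(v)\le p(u)+\ell(u,v)$, so the next lengths are nonnegative. By~\eqref{eq:size},
\[
  r/2\le p\le\lceil(x-\pi)/2\rceil\le x-\pi .
\]
Hence $0\le\pi+p\le x$ and $r-p\le r/2$, which proves the claim. Initially $r\le\Delta$. After $k$
phases $r$ is an integer in $[0,\Delta/2^k]$, so $r=0$ and $\pi=d_x$.

\emph{The tree.} For a source $s$, apply the above to the lengths $w'=nw+1$. A simple path has fewer
than $n$ arcs, so $w'$-shortest paths are $w$-shortest and
$\dist_w(s,v)=\lfloor\dist_{w'}(s,v)/n\rfloor$. Each reachable $v\ne s$ chooses a parent $u$ with
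$\dist_{w'}(s,u)+w'(u,v)=\dist_{w'}(s,v)$. Since $w'>0$, these arcs contain no cycle, and they form
a shortest-path tree.

\emph{Cost.} We have $k=O(\log n)$, $\ell\le2\Delta$ and $\varphi\le3k\Delta$, so the Product Lemma
applies. There are $k$ preprocessings with $1/\eps=O(\log n)$ and $k^2$ products, each of $\Ot(D)$
rounds. Everything else is an exchange between neighbours or local arithmetic. Apart from the
construction of the labels, every step is deterministic and takes polynomial local time.
\end{proof}

\section{Minimum cuts in undirected networks}\label{sec:cut}

Let the edges of $G$ have capacities $c$, and let $s\ne t$. A \emph{flow} is an antisymmetric function
$f$ on the arcs with $|f(u,v)|\le c(uv)$ whose net outflow vanishes at all vertices except $s$ and $t$.
Its \emph{value} is the net outflow at $s$.

\begin{named}{Minimum Cut Theorem}
Assume the Label Hypothesis. In an undirected planar network of hop diameter $D$ with integer
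capacities in $\{0,\dots,n^{O(1)}\}$ and terminals $s,t$, the algorithm \MinCut{} finds a minimum
$st$-cut and a maximum $st$-flow in $\Ot(D)$ rounds. Each vertex learns their common value, its side
of the cut, which of its edges are cut, and the flow on each of its edges. The algorithm is
deterministic relative to the labels.
\end{named}

A \emph{call} is one run of \Exact{}, with any lengths and offsets, on $G$ or on one of two auxiliary
planar networks. These have $O(n)$ nodes and hop diameter $O(D)$, and $G$ simulates a round on them in
$O(1)$ rounds. So a call costs $\Ot(D)$ rounds, and it suffices to make $O(\log n)$ calls. The
auxiliary graphs may have loops and parallel edges. We keep these in the arguments and remove them, as
in Section~\ref{sec:prelim}, only inside a call.

\subsection{Cutting the dual open once}

\paragraph{The corner graph.} The following stand-in for the dual is a variant of the face-disjoint
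graph of~\cite{GP17,ADPW25}. Draw a small disk $F_v$ around each vertex $v$. Put one node on its
boundary circle in each corner of $v$, that is, between each two consecutive edges at $v$. The circle
falls into $\deg(v)$ \emph{rim edges}, and the one that crosses the edge $e$ has length $c(e)$. Along
each of the two sides of each edge $uv$, draw a \emph{side edge} of length $0$ between the corners of
$u$ and $v$ on that side. This gives a connected plane multigraph $C$. Its faces are the disks $F_v$,
a quadrilateral of two rim edges and two side edges for each edge of $G$, and a face bounded by side
edges for each face of $G$.

To obtain a network $C^+$, add a centre in each $F_v$ and join it to the corners of $v$ by
\emph{spokes} of length $\infty$. The centres of adjacent vertices are at most three hops apart, so
$C^+$ has hop diameter at most $3D+2$. Each vertex of $G$ hosts its centre and its corners and knows
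the embedding at them. Only side edges join different hosts, two for each edge of $G$.

\paragraph{The incision.} Fix any corner $p_0$ of $s$ and any corner of $t$. One call gives a
shortest-path tree of $C$ from $p_0$. Let $P=(p_0,\dots,p_m)$ be its path to the chosen corner of $t$,
so $1\le m=O(n)$. A second call, from $p_m$, with length $1$ on the arc from each node to its parent
and $\infty$ elsewhere, marks $P$ and gives $m-i$ to $p_i$. After a broadcast of $m$, every $p_i$
knows $i$.

Extend $P$ by two spokes to a simple path from the centre of $s$ to the centre of $t$. At each $p_i$,
this path divides the other edge ends into those on its left and those on its right. Split $p_i$ into a
node $a_i$ with the left ends and a node $b_i$ with the right ends. Replace each edge $p_ip_{i+1}$ of
$P$ by two copies $a_ia_{i+1}$ and $b_ib_{i+1}$ of the same length. This turns $C$ into a plane
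multigraph $B$, in which $P$ has been widened into a channel from $F_s$ to $F_t$.

Every face of $C$ except $F_s$ and $F_t$ survives in $B$. These two merge with the channel into one
face $O$. Its boundary walk runs through $a_0,\dots,a_m$, once around the rim of $t$ to $b_m$, through
$b_m,\dots,b_0$, and once around the rim of $s$ back to $a_0$. This also holds if $P$ meets these rims
again or uses their edges, since $P$ enters no face of $C$. The graph $B$ is connected, because every
node has a path to some $a_i$ or $b_i$ and all of these lie on that walk.

To obtain a network $B^+$, keep the centres and spokes, attach the two spokes that extended $P$ to
$a_0$ and $a_m$, and add edges $a_ib_i$ of length $\infty$ across the channel. This graph is planar. A
path of $C^+$ lifts to it with at most one extra hop per node, so its hop diameter is at most $6D+5$.
The host of $p_i$ hosts $a_i$ and $b_i$ and knows the embedding at them, and an edge of $G$ carries at
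most four edges of $B^+$. From now on, ``$p_i$ knows'' refers to this host.

\paragraph{Flows and potentials.} A \emph{$\beta$-potential} is a function $\psi$ on the nodes of $B$
that changes along each edge by at most the length of the edge and has $\psi(b_i)-\psi(a_i)=\beta$ for
all $i$.

\begin{named}{Potential Lemma}
A flow of value $\beta$ exists if and only if a $\beta$-potential exists. Given the potential at the
nodes that it hosts, each vertex computes such a flow on its edges locally.
\end{named}

\begin{proof}
Let $f$ be any function on the arcs of $G$. Define an antisymmetric function $\omega$ on the arcs of
$C$ as follows. It is $0$ on side edges, and it is $f(u,v)$ on the rim edge of $u$ that crosses $uv$,
traversed counterclockwise around $u$. Its sum around the quadrilateral of $uv$ is
$\pm(f(u,v)+f(v,u))$, and its counterclockwise sum around $F_u$ is $\sum_vf(u,v)$. So flows correspond
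exactly to the antisymmetric functions $\omega$ that are bounded in absolute value by the lengths and
sum to zero around all faces except $F_s$ and $F_t$. The value is the counterclockwise sum around
$F_s$.

Copy such an $\omega$ to $B$. It sums to zero around all faces except $O$, so by (P1) it consists of
the differences of a function $\psi$. The two copies of an edge of $P$ have equal differences, so
$\psi(b_i)-\psi(a_i)$ does not depend on $i$. The walk counterclockwise around the rim of $s$ leads
from $a_0$ to $b_0$, so this constant is the value of the flow.

Conversely, a $\beta$-potential has equal differences on the two copies of each edge of $P$. So its
differences define a function $\omega$ on $C$, bounded by the lengths. It sums to zero around every
face that survives in $B$, and to $\beta$ around $F_s$. The flow is read off the rim edges, each of
which has a single host.
\end{proof}

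\paragraph{The distance matrix.} For $0\le i,j\le m$, let
\[
  M(i,j):=\dist_B(a_i,b_j),\qquad \lambda:=\min_iM(i,i),
\]
and let $L(i,j)=L(j,i)$ be the length of $P$ between $p_i$ and $p_j$. Walks in $B$ project to walks in
$C$ of the same length, and $P$ is a shortest path of $C$. Hence
\begin{equation}\label{eq:L}
  \dist_B(a_i,a_j)=\dist_B(b_i,b_j)=L(i,j)\le M(j,i).
\end{equation}
For $i<i'$ and $j<j'$, the nodes $a_i,a_{i'},b_{j'},b_j$ occur in this order around $O$. By (P2),
shortest paths from $a_i$ to $b_{j'}$ and from $a_{i'}$ to $b_j$ meet. Exchanging their tails gives
the \emph{Monge inequality}
\begin{equation}\label{eq:monge}
  M(i,j)+M(i',j')\le M(i,j')+M(i',j).
\end{equation}
The transpose of $M$ satisfies the same inequality.

\subsection{The diagonal of the distance matrix}

\begin{named}{Staircase Lemma}
Take rows $i_1<\dots<i_k$ and columns $0=j_0\le j_1\le\dots\le j_k=m$ of a matrix $M$ that
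satisfies~\eqref{eq:monge}, and put
\begin{equation}\label{eq:offsets}
  x_q:=\sum_{r<q}\bigl(M(i_r,j_r)-M(i_r,j_{r-1})\bigr)-M(i_q,j_{q-1})\qquad(1\le q\le k).
\end{equation}
If $j_{q-1}\le j\le j_q$, then $\min_r\bigl(x_r+M(i_r,j)\bigr)=x_q+M(i_q,j)$.
\end{named}

\begin{proof}
Let $g_r(j)=x_r+M(i_r,j)$. The difference $g_{r+1}-g_r$ is nonincreasing by~\eqref{eq:monge}, and it
vanishes at $j_r$ by~\eqref{eq:offsets}. If $r<q$, then $j\ge j_r$, so $g_{r+1}(j)\le g_r(j)$. If
$q\le r<k$, then $j\le j_r$, so $g_{r+1}(j)\ge g_r(j)$.
\end{proof}

Two operations along $P$, on integers of polynomial size, take one call each. Lengths and offsets that
are not mentioned are $\infty$.
\begin{itemize}
\item \emph{Prefix sums.} Let $p_i$ hold $y_i$, with $|y_i|\le Y$ for a known $Y$. Give the arc
  $(a_i,a_{i+1})$ the length $y_i+Y$. The distance from $a_0$ to $a_i$ is $iY+\sum_{r<i}y_r$.
\item \emph{Spreading.} In each of some disjoint intervals of indices, let one $p_i$ hold a number.
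  Use it as the offset of $a_i$, and give length $0$ to the edges $a_ja_{j+1}$ inside the intervals.
  Then every index receives the number of its interval.
\end{itemize}

\begin{named}{Diagonal Lemma}
After $O(\log n)$ calls, every $p_j$ knows $M(j,j)$ and, if $j<m$, also $M(j,j+1)$.
\end{named}

\begin{figure}[ht]\centering
\begin{tikzpicture}[scale=0.55]
  \foreach \q in {0,2,4}{
    \draw[line width=0.6pt,black!55] (\q,-\q) rectangle (\q+2,-\q-2);
    \draw[line width=1.6pt] (\q,-\q-1)--(\q+2,-\q-1);
    \fill (\q,-\q-1) circle (4pt);
    \fill (\q+2,-\q-1) circle (4pt);
  }
  \foreach \q in {0,1,2,3} \node[font=\scriptsize] at (2*\q,0.5) {$j_{\q}$};
  \foreach \q in {1,2,3} \node[font=\scriptsize] at (-0.7,1-2*\q) {$i_{\q}$};
\end{tikzpicture}
\caption{The entries of $M$ on the sides of the squares are known. The dotted entries determine the
offsets with which one call reveals all the middle rows.}
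\label{fig:stairs}
\end{figure}

\begin{proof}
We maintain breakpoints $0=j_0<j_1<\dots<j_k=m$. They depend only on $m$ and on the number of steps
made, so all vertices know them. The closed intervals $[j_{q-1},j_q]$ are the \emph{blocks}. The
invariant is that, for each block and each $j$ in it, $p_j$ knows
\[
  M(j_{q-1},j),\quad M(j_q,j),\quad M(j,j_{q-1}),\quad M(j,j_q)
\]
(Figure~\ref{fig:stairs}). For the single block $[0,m]$, four calls from $a_0$, $a_m$, $b_0$ and $b_m$
establish it.

In a step, let $i_q=\lfloor(j_{q-1}+j_q)/2\rfloor$. These rows increase strictly, as
$j_{q-1}\le i_q<j_q$. By the invariant, $p_{i_q}$ knows $M(i_q,j_{q-1})$ and $M(i_q,j_q)$. So prefix
sums, with the summand $0$ at all other indices, give it the number $x_q$ of~\eqref{eq:offsets}. Make
a call with the lengths of $B$ and the offset $x_q$ at $a_{i_q}$ for every $q$. By the Staircase Lemma,
$b_j$ obtains $x_q+M(i_q,j)$ whenever $j$ is in block $q$. Spread $x_q$ over block $q$, first for the
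odd and then for the even $q$, and subtract it. Now $p_j$ knows $M(i_q,j)$ for each block $q$ that
contains $j$. The same procedure for the transpose, with the roles of the $a_i$ and the $b_i$
exchanged, gives it $M(j,i_q)$. So the invariant holds when the $i_q$ are added to the set of
breakpoints.

A step takes $O(1)$ calls. Its offsets have polynomial size, being signed sums of $O(m)$ distances.
After $\lceil\log_2m\rceil$ steps the blocks are the intervals $[j,j+1]$, and the invariant gives the
lemma.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{\MinCut{}: a maximum flow and a minimum cut}\label{alg:cut}
\begin{algorithmic}[1]
\Require undirected planar network $G$, capacities $c$, terminals $s,t$
\Ensure a maximum flow $f$, its value $\lambda$, and the side $Z\ni s$ of a minimum cut
\State Compute $P$ in the corner graph $C$, and cut along it to obtain $B$
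\State Compute all $M(j,j)$ and $M(j,j+1)$ by the Diagonal Lemma, and broadcast $\lambda=\min_jM(j,j)$
\State $z_i\gets\sum_{r<i}\bigl(M(r,r+1)-M(r,r)\bigr)-M(i,i)$ for $0\le i\le m$, by prefix sums
\State $\psi\gets d_x$ in $B$, for the offsets $x(a_i)=z_i$, $x(b_i)=z_i+\lambda$, and $\infty$
  elsewhere
\State Obtain $f$ from $\psi$ by the Potential Lemma
\State $Z\gets$ the vertices reachable from $s$ along arcs with $f(u,v)<c(uv)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the Minimum Cut Theorem]
\emph{Upper bound.} A $\beta$-potential $\psi$ has $\beta=\psi(b_i)-\psi(a_i)\le M(i,i)$ for every
$i$. By the Potential Lemma, no flow has a value above $\lambda$.

\emph{A flow of value $\lambda$.} Apply the Staircase Lemma with $i_q=q-1$ and $j_q=\min\{q,m\}$ for
$1\le q\le m+1$. Its offset for row $i$ is the number $z_i$ of Algorithm~\ref{alg:cut}, and in column
$j$ the minimum is attained in row $j$. So $z_j+M(j,j)\le z_i+M(i,j)$ for all $i,j$. We also have
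$M(i,j)\le L(i,j)+M(j,j)$ by the triangle inequality, and $M(j,j)\ge\lambda$. Therefore
\begin{equation}\label{eq:z}
  z_j-z_i\le L(i,j)\qquad\text{and}\qquad z_j-z_i\le M(i,j)-\lambda .
\end{equation}
We check that $x(y')-x(y)\le\dist_B(y,y')$ for any two nodes $y,y'$ with finite offsets.
\begin{itemize}
\item For $(a_i,a_j)$ and for $(b_i,b_j)$, this is the first inequality of~\eqref{eq:z} together
  with~\eqref{eq:L}.
\item For $(a_i,b_j)$, it is the second inequality of~\eqref{eq:z}.
\item For $(b_i,a_j)$, we have $z_j-z_i-\lambda\le L(i,j)\le M(j,i)=\dist_B(b_i,a_j)$.
\end{itemize}
So $\psi=d_x$ agrees with $x$ on these nodes, and $\psi(b_i)-\psi(a_i)=\lambda$ for all $i$. As a
distance function of the connected undirected graph $B$, it is finite and changes along an edge by at
most its length. Thus $\psi$ is a $\lambda$-potential, and $f$ is a maximum flow.

\emph{The cut.} By the max-flow min-cut theorem~\cite{FF56}, the vertices reachable from $s$ in the
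residual graph of a maximum flow form one side of a minimum $st$-cut, whose capacity is the value of
the flow. One call on $G$ finds this set $Z$, with length $0$ on the arcs with $f(u,v)<c(uv)$ and
$\infty$ on the others. Neighbours then tell each other their sides.

\emph{Cost.} The algorithm makes $O(\log n)$ calls. The remaining steps are local, or exchanges between
neighbours, or aggregations on a breadth-first tree, and all of them are deterministic. The Exact SSSP
Theorem gives $\Ot(D)$ rounds in total.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{itemize}
\item Both proofs use the Label Hypothesis only through the Product Lemma. Does that lemma have a short
  unconditional proof?
\item The proof of the Minimum Cut Theorem uses that $P$ is a shortest path in both directions, which
  fails in directed networks. Can offsets chosen by the Monge inequality also reduce directed planar
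  maximum flow to polylogarithmically many calls?
\end{itemize}

\section*{Use of AI}

The proofs and the text were produced by the AI system Claude (Anthropic). They have not been
refereed.

\end{document}
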